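\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\begin{center}
{\Large\bf Testing Mordukhovich stationarity over sparse symmetric sets:}\\[2pt]
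{\Large\bf an optimal window reduction and a complexity gap}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
At a point with fewer than $s$ nonzeros, geometric Mordukhovich stationarity under the constraint $\|x\|_0\le s$ asks for one favorable super-support among possibly exponentially many. We prove that, over every closed convex permutation-symmetric subset of $\R^n$, it suffices to inspect the $n-s+1$ super-supports whose added indices are consecutive in the sorted gradient. The reduction gives the exact residual, needs no constraint qualification, and also covers asymptotic Mordukhovich stationarity. It is optimal: no deterministic algorithm can decide the condition with fewer projections or convex programs over the normal cone. The residual formula extends to rank constraints over spectral convex sets. The answer changes when the sum of the convex and sparse normal cones is replaced by the limiting normal cone of the intersection. Over symmetric polyhedra, this intrinsic condition lies between two polynomially testable conditions, yet testing it is strongly NP-complete. We characterize the points at which the two cones agree. For quadratic objectives on the sparse unit box, finding an approximately stationary point is CLS-complete in the geometric sense and PLS-complete in the intrinsic sense.
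\end{abstract}
\noindent\textbf{Keywords:} Sparse optimization; symmetric convex sets; Mordukhovich stationarity; majorization; computational complexity.

\section{Introduction}\label{sec:intro}

This paper concerns first-order conditions for the problem
\begin{equation}\label{pr:ccop}\tag{\texttt{CCOP}}
\min_{x\in\Omega}f(x),\qquad \Omega:=C\cap C_s\neq\varnothing,\qquad C_s:=\{x\in\R^n:\|x\|_0\le s\},\qquad 1\le s<n.
\end{equation}
The objective is continuously differentiable, with gradient $g$. The set $C$ is closed, convex and \emph{symmetric}, meaning invariant under coordinate permutations.

Mousavi, Kimiaei, Babaie--Kafaki and Kungurtsev~\cite{MKBK} assess solvers for~\eqref{pr:ccop} by a geometric Mordukhovich (M) residual. Up to normalization, it is the distance from $-g(x)$ to $N_C(x)+N_{C_s}(x)$, and it is a minimum over all ways of completing the support of $x$ to size $s$. They evaluate it in closed form for $C=\R^n$ and observe that coupled normals call for either an exhaustive search or a reduction~\cite[Section~2.3]{MKBK}. We ask whether symmetry always supplies such a reduction. We also ask whether the answer is the same for the limiting normal cone $N_\Omega(x)$ of the intersection.

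\textbf{Related work.}
Basic feasibility (BF) requires stationarity on every completed support~\cite{BeckEldar,BeckHallak}. The rearrangement argument of Beck and Hallak~\cite{BeckHallak} reduces this universal test, like sparse projection, to at most $s+1$ supports. Penalty decomposition leads instead to conditions that require stationarity on some completed support~\cite{LuZhang,KanzowLapucci,MKBK}. We know of no earlier reduction of these conditions for general symmetric sets.

In work on projected gradient methods, M-stationarity usually means the intrinsic condition $-g(x)\in N_\Omega(x)$; see~\cite{OlikierWaldspurger,LapucciScuppa}. This cone is known explicitly for $C=\R^n$~\cite{BLPW} and $C=\R^n_+$~\cite{Tam}, and it decomposes under restricted constraint qualifications~\cite{PanXiuFan}. Stationarity tests can be hard for piecewise affine functions~\cite{TianSo}, and finding a KKT point of a quadratic on a box is CLS-complete~\cite{FGHS}.

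Consecutive order statistics are familiar from two particular estimation problems: least trimmed squares for a univariate location~\cite{RousseeuwLeroy} and extreme components analysis~\cite{XCA}. The first is a special case of our reduction (Example~\ref{ex:lts}).

\textbf{Obstacle and construction.}
Rearrangement moves a descent direction to the two ends of the sorted gradient, so it locates the least stationary support. It does not locate the most stationary one. Indeed, deciding whether some subvector of a given vector lies in a symmetric convex set includes subset sum. The additional structure here is that a normal vector also has entries outside the chosen support. We mix one such entry with one of the two extreme chosen entries. This fills a gap in the support and preserves normality.

\textbf{Contributions.}
We call a completed support a \emph{window} if its added indices are consecutive in the sorted gradient. The $n-s+1$ windows determine the geometric residual, M-stationarity and asymptotic Mordukhovich (AM) stationarity for every symmetric $C$ (Theorem~\ref{thm:window}). This count is the exact oracle complexity of the M-test over symmetric polyhedra (Theorem~\ref{thm:lower}). A zero residual certifies M-stationarity whenever both signs occur in $\Omega$ (Proposition~\ref{prop:regular}). For rank constraints, the search over a Grassmannian reduces to the same windows (Theorem~\ref{thm:rank}).

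Unless $\mathrm P=\mathrm{NP}$, the intrinsic cone has no polynomial-time membership test, so the formulas of~\cite{BLPW,Tam} have no efficient extension to symmetric polytopes (Theorem~\ref{thm:np}). We determine exactly when it equals the geometric cone (Proposition~\ref{prop:sumrule}), and we separate the two conditions as search problems (Theorem~\ref{thm:search}). In the following table, each condition implies the one below it.

\begin{center}
\begin{tabular}{lll}
\toprule
Cone containing $-g(x)$ & Testing & Finding, approximately\\
 & (symmetric polyhedron) & (quadratic $f$, $C=[0,1]^n$)\\
\midrule
$N_\Omega^F(x)$ \ (BF) & polynomial, by~\cite{BeckHallak} & PLS-complete\\
$N_\Omega(x)$ \ (intrinsic) & strongly NP-complete & PLS-complete\\
$N_C(x)+N_{C_s}(x)$ \ (geometric M) & polynomial & CLS-complete\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:window} treats the geometric condition, and Section~\ref{sec:intrinsic} treats the intrinsic one.

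\section{Preliminaries and stationarity}\label{sec:prelim}

\subsection{Notation and normals}

For $\cK\subseteq[n]:=\{1,\ldots,n\}$, let $S_{\cK}$ be the subspace of vectors supported in $\cK$; we call $C\cap S_{\cK}$ a slice. The support of $y$ is $I_1(y)$. A super-support of $y$ is a set $\cL\supseteq I_1(y)$ of size $s$, and $\mathfrak L_s(y)$ is the family of these sets. Unmarked norms are Euclidean, and $P_C$ is the projection onto $C$. For the point $x\in\Omega$ under examination, we write
\[
v:=-g(x),\qquad I:=I_1(x),\qquad Z:=[n]\setminus I,\qquad m:=|Z|,\qquad k:=s-|I|.
\]
Thus $x$ has $\binom mk$ super-supports, and $m-k=n-s$.

The Fr\'echet normal cone to a closed set $A$ is $N_A^F$. The limiting cone $N_A(x)$ consists of all limits of vectors $u^j\in N_A^F(y^j)$ with $y^j\to x$ in $A$. By~\cite{BLPW}, $N_{C_s}(x)$ is the union of the subspaces $S_{\cL}^\perp$ over $\cL\in\mathfrak L_s(x)$. Near $x$, the set $\Omega$ is the union of the corresponding slices. Hence
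\begin{equation}\label{eq:cones}
N_\Omega^F(x)=\bigcap_{\cL\in\mathfrak L_s(x)}N_{C\cap S_{\cL}}(x),\qquad
\cM(x):=N_C(x)+N_{C_s}(x)=\bigcup_{\cL\in\mathfrak L_s(x)}\bigl(N_C(x)+S_{\cL}^\perp\bigr).
\end{equation}
Convex normal mappings have closed graphs, so each vector of $N_\Omega(x)$ is normal to one of these slices. For polyhedral $C$ we have $N_{C\cap S_{\cL}}(x)=N_C(x)+S_{\cL}^\perp$, and therefore
\begin{equation}\label{eq:sandwich}
N_\Omega^F(x)\subseteq N_\Omega(x)\subseteq\cM(x),
\end{equation}
with equality throughout when $k=0$.

\subsection{Stationarity and the geometric residual}

The point $x$ is \emph{BF-stationary} if $v\in N_\Omega^F(x)$, \emph{intrinsically stationary} if $v\in N_\Omega(x)$, and \emph{M-stationary} if $v\in\cM(x)$. It is \emph{AM-stationary} if $v$ is a limit of vectors in $N_C(a^j)+N_{C_s}(b^j)$ with $a^j\in C$, $b^j\in C_s$ and $a^j,b^j\to x$. Joint AM-regularity at $x$ means that AM-stationarity implies M-stationarity for every $v$~\cite{KanzowLapucci,MKBK}. Put
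\begin{equation}\label{eq:residual}
r(\cL):=\inf_{u\in N_C(x)}\|(v-u)_{\cL}\|,\qquad
r_M:=\min_{\cL\in\mathfrak L_s(x)}r(\cL)=\dist(v,\cM(x)).
\end{equation}
The residual of~\cite{MKBK} is $r_M/\max\{1,\|v\|\}$.

\begin{definition}[Favorable super-supports]\label{def:supports}
A super-support $\cL$ of $x$ is
\begin{enumerate}
\item[(a)] an \emph{M-support} if $u_{\cL}=v_{\cL}$ for some $u\in N_C(x)$;
\item[(b)] a \emph{stationary support} if $v\in N_{C\cap S_{\cL}}(x)$;
\item[(c)] an \emph{AM-support} if $u^j_{\cL}\to v_{\cL}$ for some $u^j\in N_C(a^j)$ with $a^j\to x$ in $C$.
\end{enumerate}
\end{definition}

By~\eqref{eq:cones}, M-stationarity means that an M-support exists. Likewise, AM-stationarity means that an AM-support exists: pass to a subsequence whose sparse normals lie in one $S_{\cL}^\perp$, and take $b^j=x$ for the converse. The existence of a stationary support is the multiplier-free form of the condition of Lu and Zhang~\cite{LuZhang}. For each $\cL$,
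\begin{equation}\label{eq:chain}
\text{(a)}\ \Longrightarrow\ r(\cL)=0\ \Longrightarrow\ \text{(b)}\ \Longrightarrow\ \text{(c)}.
\end{equation}
The middle implication holds because the closed cone $N_{C\cap S_{\cL}}(x)$ contains $N_C(x)+S_{\cL}^\perp$. The last one is the two-point lemma of~\cite[Section~2.2]{MKBK}, applied to a linear function. That section also gives a symmetric set for which (c) holds and (a) fails.

\section{The window reduction}\label{sec:window}

Label the coordinates so that $Z=[m]$ and $v_1\ge\cdots\ge v_m$, with ties broken arbitrarily. The \emph{windows} are the super-supports
\begin{equation}\label{eq:windows}
\cW_t:=I\cup\{t,t+1,\ldots,t+k-1\},\qquad 1\le t\le n-s+1.
\end{equation}
Let $\mathcal P$ be the group of permutation matrices that fix every index of $I$. Its elements preserve $C$, $x$ and $N_C(x)$, and $\conv\mathcal P$ is closed under products.

\subsection{Exchanging coordinates}

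The next lemma uses the two-coordinate averages of majorization theory~\cite{MOA}. Its norm bound does not involve $u$, which will allow us to treat divergent normals.

\begin{lemma}[Filling gaps]\label{lem:exchange}
Let $u\in\R^n$ satisfy $u_{\cL}=v_{\cL}$ for some $\cL\in\mathfrak L_s(x)$. Then there are a window $\cW$ and matrices $D\in\conv\mathcal P$ and $\Pi\in\mathcal P$ such that
\[
(Du)_{\cW}=v_{\cW},\qquad \|Du-\Pi u\|\le4n\|v\|_\infty .
\]
\end{lemma}

\begin{proof}
If $\cL$ is a window, take $D$ and $\Pi$ to be the identity. Otherwise let $a$ and $b$ be the smallest and largest indices of $\cL\setminus I$, and choose $i\notin\cL$ with $a<i<b$. Then $u_a\ge v_i\ge u_b$. Set $j=a$ if $u_i\le v_i$, and $j=b$ otherwise. In both cases $v_i=\theta u_i+(1-\theta)u_j$ for some $\theta\in[0,1]$.

Let $T\in\mathcal P$ transpose $i$ and $j$, and put $u':=\theta u+(1-\theta)Tu$. This vector agrees with $v$ on $\cL':=(\cL\setminus\{j\})\cup\{i\}$. Since $u_j=v_j$,
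\[
u'-Tu=(v_i-v_j)(e_i-e_j),\qquad\text{so}\qquad \|u'-Tu\|\le4\|v\|_\infty .
\]
The extreme indices of $\cL'\setminus I$ differ by less than $b-a$. Repeating the step therefore reaches a window after at most $n$ steps. Let $D$ be the product of the averaging matrices and $\Pi$ the product of the transpositions. Transpositions are isometries, so the errors of the steps add up to the stated bound.
\end{proof}

\begin{theorem}[Windows suffice]\label{thm:window}
For every closed convex symmetric $C$ and every $x\in\Omega$,
\begin{equation}\label{eq:main}
r_M=\min_{1\le t\le n-s+1}r(\cW_t).
\end{equation}
If $x$ has an M-support, a stationary support or an AM-support, then some window is a support of the same type.
\end{theorem}

\begin{proof}
For a convex $\mathcal P$-invariant function $h:\R^n\to\R\cup\{+\infty\}$, define
\[
\varphi_h(\cL):=\inf\{h(u):u_{\cL}=v_{\cL}\}.
\]
We have $h(Du)\le h(u)$ for $D\in\conv\mathcal P$, so Lemma~\ref{lem:exchange} gives
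\begin{equation}\label{eq:principle}
\min_t\varphi_h(\cW_t)\le\varphi_h(\cL)\qquad(\cL\in\mathfrak L_s(x)).
\end{equation}
If $h$ is the distance to $N_C(x)$, then $\varphi_h=r$, which proves~\eqref{eq:main}. The indicator function of $N_C(x)$ gives the claim for M-supports.

Next take $h(u)=\max_{y\in C}\{u^T(y-x)-\frac12\|y-x\|^2\}$. This function is finite everywhere, so Fenchel duality yields
\begin{equation}\label{eq:slice}
\varphi_h(\cL)=\max_{y\in C\cap S_{\cL}}\bigl\{v^T(y-x)-\tfrac12\|y-x\|^2\bigr\}.
\end{equation}
The right side is nonnegative, and it vanishes exactly when $\cL$ is a stationary support. Thus~\eqref{eq:principle} settles this case too.

Finally, let $\cL$ be an AM-support, with sequences $a^j$ and $u^j$. Choose $d^j\to0$ so that $u^j+d^j$ agrees with $v$ on $\cL$. Apply Lemma~\ref{lem:exchange} to these vectors, obtaining matrices $D_j$ and $\Pi_j$, and pass to a subsequence with a fixed window $\cW$. Put $\widehat u^j:=D_ju^j$ and $\widehat a^j:=\Pi_ja^j\in C$. Then $\widehat u^j_{\cW}\to v_{\cW}$ and $\widehat a^j\to x$. The differences $\Pi_ju^j-\widehat u^j$ are bounded, and they are orthogonal to $x$ because they vanish on $I$. Symmetry and normality give
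\[
\sup_{y\in C}(\widehat u^j)^Ty\le\sup_{y\in C}(u^j)^Ty=(u^j)^Ta^j=(\widehat u^j)^T\widehat a^j+\varepsilon_j,
\qquad \varepsilon_j:=(\Pi_ju^j-\widehat u^j)^T(\widehat a^j-x)\to0 .
\]
We correct this approximate normal in the manner of Br{\o}ndsted and Rockafellar~\cite{BR}. Let
\[
\widetilde a^j:=P_C(\widehat a^j+\widehat u^j),\qquad \widetilde u^j:=\widehat a^j+\widehat u^j-\widetilde a^j\in N_C(\widetilde a^j).
\]
Testing the latter normal at $\widehat a^j$ gives
$\|\widetilde a^j-\widehat a^j\|^2\le(\widehat u^j)^T(\widetilde a^j-\widehat a^j)\le\varepsilon_j$.
Hence $\widetilde a^j\to x$ and $\widetilde u^j_{\cW}\to v_{\cW}$, so $\cW$ is an AM-support.
\end{proof}

The quantity in~\eqref{eq:slice} equals $\frac12\|v\|^2-\frac12\dist(x+v,C\cap S_{\cL})^2$. Thus a window gives the farthest slice through $x$, whereas the two ends of the ordering give the nearest one~\cite{BeckHallak}.

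In statements about running time, a polyhedron is given by a rational extended formulation $C=\{y:Ay+Bz\le b\text{ for some }z\}$. Its symmetry is part of the promise, and $x$ and $v$ are rational.

\begin{corollary}[A polynomial M-test]\label{cor:poly}
For a symmetric polyhedron, $r_M^2$ can be computed exactly and M-stationarity can be decided in polynomial time.
\end{corollary}

\begin{proof}
Linear programming duality gives
$N_C(x)=\{A^T\lambda:\lambda\ge0,\ B^T\lambda=0,\ \lambda^T(b-Ax)=0\}$.
Each $r(\cW_t)^2$ is therefore the attained value of a convex quadratic program of polynomial size.
\end{proof}

Symmetry cannot be omitted. If $C$ is the row space of a matrix $A$, then the origin is M-stationary exactly when $Aw=Av$ has a solution with $\|w\|_0\le n-s$. Deciding this is NP-hard~\cite{Natarajan}.

\begin{example}[An interior window]\label{ex:lts}
For $C=\{y:\one^Ty=0\}$, the normal cone is $\R\one$, and $r(\cL)^2$ is the sum of squared deviations of $v_{\cL}$ from its mean. At $x=0$, formula~\eqref{eq:main} is the classical scan for univariate least trimmed squares~\cite{RousseeuwLeroy}. For $n=4$, $s=2$ and $v=(3,1,1,0)$, the only M-support is $\{2,3\}$. Selecting the largest entries, the smallest entries or the smallest magnitudes misses it.
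\end{example}

\subsection{Optimality of the count}

Suppose that an algorithm knows $x$ and $v$, and learns about $C$ through adaptive \emph{calls} of two kinds. A call of the first kind returns a projection of a chosen point onto $\Omega$ or onto a chosen slice, of any size. A call of the second kind takes a convex function $\psi:\R^n\to\R$ and returns its infimum over $N_C(x)$. If the infimum is finite, it also returns a normal that attains this value within a chosen positive tolerance. The algorithm must be correct for all valid answers.

\begin{theorem}[Exact oracle complexity]\label{thm:lower}
Fix $n$, $s$ and $p$ with $1\le p\le s-2$. Over symmetric polyhedra, the deterministic worst-case number of calls needed to decide M-stationarity at a point with $p$ nonzeros is exactly $n-s+1$. A randomized algorithm with success probability $2/3$ needs at least $(n-s+1)/3$ calls.
\end{theorem}

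\begin{proof}
Theorem~\ref{thm:window} gives the upper bound. For the lower bound, put $q:=n-s+1$, $m:=n-p$ and $k:=s-p\ge2$. Let $x$ be the indicator vector of $I=[n]\setminus[m]$. Set $v_i=i^2$ for $i\le m$ and $v_i=n^2$ for $i\in I$. The order on $[m]$ is reversed, which leaves the family~\eqref{eq:windows} unchanged. For $t\in[q]$, define
\begin{gather*}
a_t:=t^2,\qquad b_t:=(t+k-1)^2,\qquad U_t:=[a_t,b_t]^m\times\{n^2\}^p,\\
h_t(y):=\max_{\Pi}\,\max_{u\in U_t}\,(\Pi u)^Ty-pn^2,
\end{gather*}
where $\Pi$ ranges over all permutation matrices. Each $h_t$ is convex, polyhedral and symmetric. Since $b_t<n^2$, we have $h_t(0)<0=h_t(x)$ and $\partial h_t(x)=U_t$. Consider the symmetric polyhedra
\[
C^0:=\{y:h_t(y)+h_{t'}(y)\le0\text{ for all }t\ne t'\},\qquad
C^\tau:=\{y\in C^0:h_\tau(y)\le0\}\quad(\tau\in[q]).
\]
The normal cone $N^0$ of $C^0$ at $x$ is the convex cone generated by the sets $U_t+U_{t'}$ with $t\ne t'$. The normal cone $N^\tau$ of $C^\tau$ is generated by $N^0$ and $U_\tau$.

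Some vector of $U_\tau$ agrees with $v$ on $\cW_\tau$, so $x$ is M-stationary for every $C^\tau$ with $\tau\ge1$. Suppose that it is M-stationary for $C^0$. By Theorem~\ref{thm:window}, some $u\in\sum_t\lambda_tU_t$ agrees with $v$ on a window $\cW_\tau$, where $\lambda\ge0$ has at least two positive entries. Agreement on $I$ gives $\sum_t\lambda_t=1$. Agreement at the two ends of the window gives $\sum_t\lambda_ta_t\le a_\tau$ and $b_\tau\le\sum_t\lambda_tb_t$. Now $b_t=\phi(a_t)$ for the increasing, strictly concave function $\phi(a)=(\sqrt a+k-1)^2$. We obtain the contradiction
\[
b_\tau\le\sum_t\lambda_t\phi(a_t)<\phi\Bigl(\sum_t\lambda_ta_t\Bigr)\le\phi(a_\tau)=b_\tau .
\]

We claim that each answer for $C^0$ is also valid for all but at most one $C^\tau$. A returned projection $y\in C^0$ has $h_\tau(y)>0$ for at most one $\tau$. For every other $\tau$ it lies in the smaller set $C^\tau$ and remains a projection.

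For a call of the second kind, let $\gamma:=\inf_{N^0}\psi$. The open convex set $O:=\{u:\psi(u)<\gamma\}$ misses $N^0$. Since $N^0\subseteq N^\tau$, the answer is valid for $C^\tau$ whenever $O$ misses $N^\tau$. If $O$ is empty, this holds for all $\tau$. Otherwise separation gives $d$ with $d^Tu\le0$ on $N^0$ and $d^Tu>0$ on $O$. Then $\max_{U_t}d^Tu+\max_{U_{t'}}d^Tu\le0$ for $t\ne t'$, so at most one of these maxima is positive. For every other index $\tau$, the cone $N^\tau$ misses $O$. This proves the claim.

After fewer than $q$ calls on $C^0$, some $C^\tau$ is consistent with every answer, which proves the deterministic bound. For the randomized bound, let the oracle of $C^\tau$ copy that of $C^0$ whenever this is valid. With $Q$ calls and a uniformly random $\tau$, the two runs differ with probability at most $Q/q$. Success probability $2/3$ on both instances requires $Q/q\ge1/3$.
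\end{proof}

\subsection{When a zero residual is a certificate}

Joint AM-regularity makes the existential forms of the four conditions in~\eqref{eq:chain} equivalent. It is proved in~\cite{MKBK} for polyhedra and for sets with an interior origin. Under symmetry, a sign condition is enough.

\begin{proposition}[Regularity from two signs]\label{prop:regular}
Suppose that $y_1+\cdots+y_{n-s}$ takes both positive and negative values on $C$. Then every AM-support of every $x\in\Omega$ is an M-support. The hypothesis holds whenever $\Omega$ is contained in neither $\R^n_+$ nor $-\R^n_+$.
\end{proposition}

\begin{proof}
Fix an AM-support $\cL$. Let $G$ be the orthogonal projection of $C$ onto $S_{\cL}^\perp$, and let $E$ be its span. Note that $0\in G$. If $0$ were not interior to $G$ in $E$, some linear functional on $S_{\cL}^\perp$ would be nonnegative on $G$ and positive at a point of $G$. Its average over the permutations of $[n]\setminus\cL$ would have both properties. This average is a multiple of $\sum_{i\notin\cL}y_i$, contrary to the hypothesis and symmetry. Hence $G$ contains a simplex with $0$ in its interior relative to $E$. Lifting its vertices gives a bounded set $B\subseteq C$ whose projection contains a ball of some radius $\delta>0$ about $0$ in $E$.

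Let $a^j$ and $u^j$ be as in Definition~\ref{def:supports}(c). Vectors in $S_{\cL}^\perp\cap E^\perp$ are orthogonal to $C$, so we may assume that the component $t^j$ of $u^j$ in $S_{\cL}^\perp$ lies in $E$. If $t^j\ne0$, choose $y^j\in B$ with projection $\delta t^j/\|t^j\|$. Since $(t^j)^Tx=0$,
\[
0\ge(u^j)^T(y^j-a^j)\ge(\delta-\|a^j-x\|)\|t^j\|-\|u^j_{\cL}\|\,\|y^j-a^j\| .
\]
Thus $(u^j)$ is bounded. Any cluster point belongs to $N_C(x)$ and agrees with $v$ on $\cL$.

For the last assertion, permute a point of $\Omega$ so that its first $n-s$ entries consist of one entry of the desired sign and zeros.
\end{proof}

For instance, the proposition covers $C=\{y:\one^Ty=1,\ \|y\|\le R\}$ with $R>1$ and $s\ge2$. This set is not polyhedral and does not contain the origin.

\subsection{Rank constraints}

Let $\lambda(X)$ be the eigenvalue vector of a real symmetric $n\times n$ matrix. We now replace $C$ by the convex set $\mathcal C:=\lambda^{-1}(C)$ and $C_s$ by $\mathcal R:=\{X:\rank X\le s\}$, and we use the Frobenius norm. Lewis~\cite{Lewis} proved that, for closed symmetric $A\subseteq\R^n$ and $X=\Diag x$ with $x\in A$,
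\begin{equation}\label{eq:lewis}
N_{\lambda^{-1}(A)}(X)=\{Q(\Diag u)Q^T:\ u\in N_A(x),\ Q\text{ orthogonal},\ QXQ^T=X\}.
\end{equation}
In particular, $N_{\mathcal R}(X)=\{B:BX=0,\ \rank B\le n-s\}$. Formula~\eqref{eq:lewis} does not reduce the sum $N_{\mathcal C}(X)+N_{\mathcal R}(X)$ to vectors, because the two summands may have different eigenvectors in $\ker X$. The next lemma removes this difficulty. Its induction follows the constructive proof of the Schur--Horn theorem~\cite{ChanLi}.

\begin{lemma}[Low-rank changes retain a window]\label{lem:interlace}
Let $U$ and $V$ be symmetric $m\times m$ matrices with nonincreasing eigenvalue lists $u$ and $v$. Suppose that $\rank(U-V)\le\rho$, where $1\le\rho\le m$. Then some convex combination of permutations of $u$ agrees with $v$ in $m-\rho$ consecutive positions.
\end{lemma}

\begin{proof}
Let $U-V$ have $q$ negative eigenvalues, and hence at most $\rho-q$ positive ones. Put $w_i:=v_{q+i}$ for $1\le i\le m-\rho$. Weyl's inequalities give
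\begin{equation}\label{eq:interlace}
u_i\ge w_i\ge u_{i+\rho}.
\end{equation}
We show by induction on the length of $w$ that~\eqref{eq:interlace} yields a convex combination of permutations of $u$ having $w$ as a subvector. The empty case is trivial. Otherwise choose $j\le\rho$ with $u_j\ge w_1\ge u_{j+1}$. Averaging with a transposition replaces $(u_j,u_{j+1})$ by $(w_1,u_j+u_{j+1}-w_1)$. Set $w_1$ aside. The remaining list $\widetilde u$ is nonincreasing and satisfies
\[
\widetilde u_i\ge u_{i+1}\ge w_{i+1}\ge u_{i+1+\rho}=\widetilde u_{i+\rho},
\]
where the equality uses $i+\rho>j$. The induction hypothesis applies to $\widetilde u$. A final permutation places $w$ in positions $q+1,\ldots,q+m-\rho$.
\end{proof}

\begin{theorem}[The spectral residual]\label{thm:rank}
Let $X\in\mathcal C\cap\mathcal R$, let $V$ be symmetric, and let $V_0$ be the block-diagonal part of $V$ with respect to the eigenspaces of $X$. Choose an orthonormal basis in which $X=\Diag x$ and $V_0=\Diag v$. With $r$ and $\cW_t$ defined from $x$ and $v$,
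\[
\dist\bigl(V,N_{\mathcal C}(X)+N_{\mathcal R}(X)\bigr)^2=\|V-V_0\|^2+\min_{1\le t\le n-s+1}r(\cW_t)^2 .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:lewis}, all the normals are block diagonal. Orthogonality therefore reduces the claim to $V=V_0$. Diagonal normals give the inequality ``$\le$''.

For the converse, let $h$ be the distance to $N_{\mathcal C}(X)$. It is convex and invariant under orthogonal changes of basis within $\ker X$. Fix $B\in N_{\mathcal R}(X)$. The matrices $V_0-B$ and $V_0$ differ only in the block on $\ker X$, by rank at most $n-s$. Applying Lemma~\ref{lem:interlace} to this block gives a vector $u$ that agrees with $v$ on a window $\cW$ and satisfies $h(\Diag u)\le h(V_0-B)$. Testing with diagonal matrices shows that the diagonal of any element of $N_{\mathcal C}(X)$ belongs to $N_C(x)$. Hence
\[
h(V_0-B)\ge h(\Diag u)\ge\dist(u,N_C(x))\ge r(\cW).
\]
Taking the infimum over $B$ completes the proof.
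\end{proof}

\begin{remark}[Rank distance to a spectral convex set]
For every nonempty symmetric convex $A\subseteq\R^n$, Lemma~\ref{lem:interlace} also gives
\[
\min\{\rank(U-V):\lambda(U)\in A\}=\min\{\|u-\lambda(V)\|_0:u\in A\},
\]
and some optimal $u$ changes only entries at the two ends of the spectrum. Convexity is needed, since a rank-one change can move every eigenvalue.
\end{remark}

\section{The intrinsic normal cone}\label{sec:intrinsic}

In this section $C$ is a symmetric polyhedron, and we drop the labeling convention for $Z$.

\subsection{Certificates and the sum rule}

\begin{lemma}[A support certificate]\label{lem:certificate}
We have $v\in N_\Omega(x)$ if and only if there is $\cK\supseteq I$ with $|\cK|\le s$ such that
\begin{enumerate}
\item[(a)] $x$ maximizes $v^Ty$ on $C\cap S_{\cL}$ for every $\cL\supseteq\cK$ of size $s$;
\item[(b)] some $y\in C$ satisfies $I_1(y)=\cK$ and $v^Ty=v^Tx$.
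\end{enumerate}
For a given $\cK$, both conditions can be checked in polynomial time.
\end{lemma}

\begin{proof}
By~\eqref{eq:cones}, only finitely many cones $N_\Omega^F(y)$ occur, and they are closed. Thus $v\in N_\Omega(x)$ exactly when $v\in N_\Omega^F(y^j)$ along a sequence $y^j\to x$ in $\Omega$. We may take the $y^j$ to have a common support $\cK\supseteq I$. They maximize $v^Ty$ on every slice in (a), and so does their limit. This gives (a) and (b). Conversely, for small $t>0$, the point $x+t(y-x)$ has support $\cK$ and is a maximizer on all these slices. Hence $v$ is a Fr\'echet normal there.

To check (a), note that arranging the entries of a point outside $\cK$ in the order of $v$ preserves $C$ and does not decrease its inner product with $v$. As in~\cite{BeckHallak}, it suffices to complete $\cK$ by the $j$ largest and the $s-|\cK|-j$ smallest remaining entries of $v$, for $0\le j\le s-|\cK|$. Each completion is one linear program. Condition (b) holds exactly when no coordinate in $\cK$ vanishes identically on the polyhedron $\{y\in C\cap S_{\cK}:v^Ty=v^Tx\}$, which takes $2|\cK|$ linear programs.
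\end{proof}

The choice $\cK=I$ is the BF test. The next result determines whether the other choices fill the gap in~\eqref{eq:sandwich}. Let $T$ be the tangent cone of $C$ at $x$, and put $T_{\cL}:=T\cap S_{\cL}$. Its polar is $T_{\cL}^\circ=N_{C\cap S_{\cL}}(x)$.

\begin{proposition}[The exact range of the sum rule]\label{prop:sumrule}
Fix $\cL\in\mathfrak L_s(x)$. Then $N_\Omega(x)=\cM(x)$ if and only if
\[
T_{\cL}\subseteq S_I\qquad\text{or}\qquad T_{\cL}\cap(-T_{\cL})\not\subseteq S_I .
\]
If both alternatives fail, then $N_\Omega(x)\setminus N_\Omega^F(x)$ has measure zero in the span of $\cM(x)$.
\end{proposition}

\begin{proof}
By symmetry, the alternatives do not depend on $\cL$. Under the first, all the cones $T_{\cL}$ coincide, so $N_\Omega^F(x)=\cM(x)$. Under the second, the subspace $T_{\cL}\cap(-T_{\cL})$ is invariant under permutations of $\cL\setminus I$, so it contains a vector $d$ with no zero entry on $\cL\setminus I$. Every $v\in T_{\cL}^\circ$ is orthogonal to $d$. Lemma~\ref{lem:certificate} then applies with $\cK=\cL$ and $y=x+td$ for small $t>0$.

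Suppose that both fail. All the cones $T_{\cL}$ then have the lineality space $\Lambda:=T\cap(-T)\cap S_I$, and their polars are full-dimensional in $\Lambda^\perp$. A vector $v\in N_\Omega(x)\setminus N_\Omega^F(x)$ has a certificate with $\cK\ne I$. For a super-support $\cL'\supseteq\cK$, it lies in $T_{\cL'}^\circ$ and is orthogonal to $y-x\in T_{\cL'}\setminus\Lambda$. It therefore lies on the boundary of $T_{\cL'}^\circ$ in $\Lambda^\perp$. These finitely many boundaries have measure zero.

Now fix $j\notin\cL$. By symmetry, some $T_{\cL'}$ contains a vector $d$ with $d_j\ne0$. Then $d_je_j\in T_{\cL}^\circ\setminus N_\Omega^F(x)$. Since $N_\Omega^F(x)$ is closed, this difference has nonempty interior in $\Lambda^\perp$. Hence $N_\Omega(x)\ne\cM(x)$.
\end{proof}

The sum rule thus holds everywhere for $C=[-1,1]^n$, and it fails at every point of incomplete support for $C=[0,1]^n$.

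\subsection{Testing intrinsic stationarity}

The following example exhibits the three cones of~\eqref{eq:sandwich}.

\begin{example}[A concentration limit]\label{ex:subsetsum}
Take $C=\{y\in[0,1]^n:sy_i\le\one^Ty\text{ for all }i\}$ and $x=0$. For $y\in\Omega$ we have $\one^Ty\le s\max_iy_i\le\one^Ty$. Hence $\Omega$ is the union of the segments from $0$ to the indicator vectors of the sets of size $s$. By~\eqref{eq:cones} and Lemma~\ref{lem:certificate}:
\begin{itemize}
\item BF holds exactly when every sum of $s$ entries of $v$ is nonpositive;
\item intrinsic stationarity holds exactly when BF holds or some such sum is zero;
\item M-stationarity holds exactly when some such sum is nonpositive.
\end{itemize}
Sorting decides the first and third conditions. The second contains subset sum with prescribed cardinality, which is NP-hard~\cite{GareyJohnson}.
\end{example}

This example needs numbers with many digits. The next theorem shows that the difficulty persists for small numbers and for approximate tests.

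\begin{theorem}[Strong NP-completeness]\label{thm:np}
Deciding whether $v\in N_\Omega(x)$ for a symmetric polyhedron is strongly NP-complete. More precisely, there is an absolute constant $\gamma>0$ such that it is NP-hard to distinguish
\[
v\in N_\Omega(x)\qquad\text{from}\qquad\dist(v,N_\Omega(x))\ge\gamma n^{-2},
\]
even when $v=(n+1,n,\ldots,2)$, $\|x\|_0=1$, and $C\subseteq\R^n_+$ is a polytope with polynomially bounded data.
\end{theorem}

\begin{proof}
Membership in NP follows from Lemma~\ref{lem:certificate}. We reduce from 3-SAT, with distinct variables in each clause.

\emph{An integer system.} Replace each variable by four consecutive binary variables constrained to have the form $(\xi,1-\xi,1-\xi,\xi)$, and write the clauses as linear inequalities. This gives a system in $z\in\{0,1\}^k$ with coefficients in $\{0,\pm1\}$. For $c:=(k,k-1,\ldots,1)$, each block of four contributes half of its total weight to $c^Tz$. Every solution therefore satisfies $c^Tz=k(k+1)/4$.

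Substitute $w=2c+z$, and write the system together with the bounds $0\le z\le\one$ as
\[
(a^j)^Tw\le\alpha_j\quad(1\le j\le q),\qquad a^j\in\{0,\pm1\}^k,\quad\alpha_j\in\mathbb Z,\quad|\alpha_j|=O(k).
\]
Define
\[
c^0:=c,\qquad\beta_0:=2\|c\|^2+\frac{k(k+1)}4,\qquad
c^j:=3c+a^j,\qquad\beta_j:=3\beta_0+\alpha_j+\frac12\quad(1\le j\le q),
\]
and put $\ell_j(w):=(c^j)^Tw-\beta_j$ and $\ell:=\max_{0\le j\le q}\ell_j$. Each $c^j$ is positive and strictly decreasing. For integral $w$, the value $\ell_0(w)$ is an integer and every other $\ell_j(w)$ lies in $\mathbb Z+\frac12$. Hence $\ell(w)\in\frac12\mathbb Z$, and $\ell(w)=0$ forces $\ell_0(w)=0$. It follows that $\ell(w)=0$ exactly when $w$ solves the system. Every solution is strictly decreasing, with entries in $\{2,\ldots,2k+1\}$.

\emph{The polytope.} Put $n:=2k+1$, $s:=k+1$ and
\[
x:=Re_1,\qquad y^j:=\Bigl(R-\frac{\beta_j}{n+1},\ c^j,\ 0,\ldots,0\Bigr)\quad(0\le j\le q).
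\]
Here $R=O(k^2)$ is a positive integer, large enough that the first entry of each $y^j$ exceeds $c^j_1$. Let $C$ be the convex hull of all permutations of $x,y^0,\ldots,y^q$. Birkhoff's theorem gives an extended formulation of polynomial size, with one scaled doubly stochastic matrix for each of these vectors. The generators are nonnegative, so every slice is the convex hull of the generators that it contains.

For $\cL\in\mathfrak L_s(x)$, let $y^{j,\cL}$ carry the nonzero entries of $y^j$ on $\cL$ in decreasing order, and let $w^{\cL}:=v_{\cL\setminus\{1\}}$. Then
\begin{equation}\label{eq:values}
v^T(y^{j,\cL}-x)=\ell_j(w^{\cL}),\qquad\|y^{j,\cL}-x\|=\|y^j-x\|.
\end{equation}
Among the permutations of $y^j$ in $S_{\cL}$, the vector $y^{j,\cL}$ has the largest inner product with any strictly decreasing vector. Among the permutations of $x$, the vector $x$ is the unique maximizer of such an inner product.

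\emph{Satisfiable formulas.} Some $\cL$ has $\ell(w^{\cL})=\ell_0(w^{\cL})=0$. By~\eqref{eq:values}, Lemma~\ref{lem:certificate} applies with $\cK=\cL$ and $y=y^{0,\cL}$. Thus $v\in N_\Omega(x)$.

\emph{Unsatisfiable formulas.} Let $\eta:=1/(2\max_j\|y^j-x\|)$, so that $\eta\le1/2$ and $1/\eta=O(n^2)$. Suppose that $\widetilde v\in N_\Omega(x)$ and $\|\widetilde v-v\|<\eta$. Then $\widetilde v$ is strictly decreasing, and $\widetilde v^T(y^{j,\cL}-x)$ differs from $\ell_j(w^{\cL})$ by less than $1/2$.

Take a certificate $\cK$ for $\widetilde v$ and any $\cL\supseteq\cK$ of size $s$. Condition (a) gives $\ell(w^{\cL})<1/2$. The value $0$ is excluded, so $\ell(w^{\cL})\le-1/2$. Hence $\widetilde v^T(y^{j,\cL}-x)<0$ for all $j$, and $x$ is the unique maximizer of $\widetilde v^Ty$ on this slice. Condition (b) now forces $\cK=\{1\}$, so we may take $\cL=[s]$. But $w^{[s]}\ge2c+\one$, which gives $\ell_0(w^{[s]})\ge k(k+1)/4>0$. This contradiction proves that $\dist(v,N_\Omega(x))\ge\eta$.
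\end{proof}

\subsection{Finding stationary points}

On the boxes $[0,1]^n$ and $[-1,1]^n$, all three residuals can be evaluated by sorting. For example, on $[0,1]^n$ with $k\ge1$, Lemma~\ref{lem:certificate} gives
\[
N_\Omega(x)=N_C(x)\cup\{u:u_I\in N_{[0,1]^I}(x_I),\ \|u_Z\|_0\le n-s\},
\]
in agreement with Tam's formula for the orthant~\cite{Tam}. The failure of the sum rule still affects the cost of finding a stationary point.

The input now consists of a rational quadratic $f$, the integer $s$ and a rational $\epsilon>0$, all in binary. The task is to find $x\in\Omega$ such that $-g(x)$ is within distance $\epsilon$ of a specified cone. We use two published results. Finding an $\epsilon$-KKT point of a quadratic on a unit box is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$~\cite{FGHS}. Finding a cut in a weighted graph that no single vertex move improves is PLS-complete~\cite{SY}.

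\begin{theorem}[CLS versus PLS]\label{thm:search}
For $C=[0,1]^n$, the task is CLS-complete for $\cM(x)$, and it is PLS-complete for both $N_\Omega(x)$ and $N_\Omega^F(x)$. For $C=[-1,1]^n$, it is CLS-complete for $N_\Omega(x)=\cM(x)$.
\end{theorem}

\begin{proof}
\emph{The geometric cone.} An approximate KKT point on the single slice $C\cap S_{[s]}$ has a small M-residual, which gives membership in CLS. For hardness, take the sum of two copies of a box-constrained quadratic in disjoint variables, and put $s=n-1$. Every super-support contains one whole copy, so a small M-residual yields an approximate KKT point of that copy. After an affine change of variables, the same argument applies to $[-1,1]^n$. There $N_\Omega=\cM$ by Proposition~\ref{prop:sumrule}.

\emph{Membership in PLS.} On $[0,1]^n$, the cone $N_\Omega^F(x)$ is the polar of the set of feasible directions of the form $\pm e_i$. Perform local search on $\Omega\cap\delta\mathbb Z^n$, where $1/\delta$ is an integer and a move changes one coordinate by $\pm\delta$. At a local minimum, every feasible direction $\pm e_i$ satisfies $\pm g_i(x)\ge-\delta|\partial_i^2f|/2$. A value of $\delta$ with polynomially many bits makes the Fr\'echet residual at most $\epsilon$, and hence also the intrinsic residual.

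\emph{Hardness for PLS.} By rescaling, we may work on $[0,2]^n$. Let $W$ be the symmetric weight matrix of a graph on $d\ge2$ vertices, with nonnegative integer entries and zero diagonal. Use $n=2d$ variables $y_i^\pm$, put $s=d+1$, and write
\[
\mu_i:=y_i^++y_i^-,\qquad z_i:=y_i^+-y_i^-,\qquad\sigma:=\sum_i(1-\mu_i).
\]
Set $H:=1+4\sum_{i,j}W_{ij}$, $B:=4H$, $M:=48d^2B^2$ and $\eta:=6dB/M=1/(8dB)$. Define
\[
f(y):=\frac M2\sum_i(\mu_i-1)^2+B\sigma\,\one^Tz+z^TWz+\one^Tz .
\]
Then $\partial f/\partial y_i^\pm=\alpha_i\pm\beta_i$, where
\[
\alpha_i:=M(\mu_i-1)-B\one^Tz,\qquad\beta_i:=B\sigma+2(Wz)_i+1 .
\]
On the box, these derivatives differ from $M(\mu_i-1)$ by at most $5dB+H\le6dB-1$.

Let $y\in\Omega$ have Fr\'echet residual at most $1/4$, so that the derivative along each feasible coordinate direction is at least $-1/4$. Call a pair $(y_i^+,y_i^-)$ empty, single or double if it has zero, one or two positive entries. In a nonempty pair, a positive entry can be decreased, which gives $\mu_i\le1+\eta<2$. That entry can therefore also be increased. Hence its partial derivative lies in $[-1/4,1/4]$, and $|\mu_i-1|\le\eta$. In particular, a double pair has $|\beta_i|\le1/4$.

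Suppose that some pair is empty. Then $\sigma\ge1-d\eta\ge1/2$, so $\beta_i\ge B/2-H\ge1$ for all $i$. No pair is double, and $\|y\|_0<s$. An entry of the empty pair can thus be increased, although its partial derivative is at most $-M+6dB<-1/4$. This is a contradiction.

No pair is therefore empty, at most one is double, and $|\sigma|\le d\eta$. Put $\zeta_i:=\operatorname{sign}z_i$ for single pairs, and $\zeta_i:=1$ for a double pair. If every pair other than $i$ is single, then
\begin{equation}\label{eq:parity}
\bigl|\beta_i-\bigl(2(W\zeta)_i+1\bigr)\bigr|\le(dB+H)\eta\le\tfrac14 .
\end{equation}
The integer $2(W\zeta)_i+1$ is odd, so $|\beta_i|\ge3/4$. This excludes a double pair.

All pairs are thus single, $\|y\|_0=d<s$, and~\eqref{eq:parity} holds for every $i$. Decreasing the positive entry of pair $i$ and increasing its zero entry give, respectively,
\[
\alpha_i+\zeta_i\beta_i\le\tfrac14,\qquad\alpha_i-\zeta_i\beta_i\ge-\tfrac14 .
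\]
Hence $\zeta_i\beta_i\le1/4$. By~\eqref{eq:parity}, the integer $\zeta_i(W\zeta)_i$ is at most $3/4$, so it is nonpositive. It equals the change in cut weight when vertex $i$ is moved. Thus $\zeta$ is a locally maximal cut, and $|z_i|\ge1-\eta$ for all $i$.

Finally, a point $x$ with intrinsic residual at most $1/8$ is a limit of points $y$ with Fr\'echet residual at most $1/4$. The signs of $x_i^+-x_i^-$ therefore give a locally maximal cut as well. This proves hardness for both cones.
\end{proof}

The weights in this reduction may be exponentially large, so the theorem is consistent with the $O(\epsilon^{-2})$ bound of~\cite{MKBK} for fixed problem data.

\section{Conclusion}

Over a sparse symmetric set, the geometric Mordukhovich residual is determined by one sort and $n-s+1$ convex programs. This number is optimal when $1\le\|x\|_0\le s-2$; we do not claim optimality at the origin or with a single free index. The same windows govern AM-stationarity and the residual under rank constraints. For nonpolyhedral sets, these results count supports, and the cost of each convex program depends on how $C$ is represented.

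The limiting normal cone of the intersection behaves differently. Over symmetric polyhedra, membership is strongly NP-complete, although the Fr\'echet cone inside it and the geometric cone around it are both tractable. On the unit box, finding an intrinsically stationary point is harder than finding a geometrically stationary one, unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$. A stopping test described as M-stationarity should therefore specify which of the two cones it uses.

\begin{thebibliography}{99}
\small

\bibitem{BLPW} H.~H. Bauschke, D.~R. Luke, H.~M. Phan and X.~Wang. Restricted normal cones and sparsity optimization with affine constraints. \emph{Found. Comput. Math.} 14 (2014), 63--83.

\bibitem{BeckEldar} A.~Beck and Y.~C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. \emph{SIAM J. Optim.} 23 (2013), 1480--1509.

\bibitem{BeckHallak} A.~Beck and N.~Hallak. On the minimization over sparse symmetric sets: projections, optimality conditions, and algorithms. \emph{Math. Oper. Res.} 41 (2016), 196--223.

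\bibitem{BR} A.~Br{\o}ndsted and R.~T. Rockafellar. On the subdifferentiability of convex functions. \emph{Proc. Amer. Math. Soc.} 16 (1965), 605--611.

\bibitem{ChanLi} N.~N. Chan and K.-H. Li. Diagonal elements and eigenvalues of a real symmetric matrix. \emph{J. Math. Anal. Appl.} 91 (1983), 562--566.

\bibitem{FGHS} J.~Fearnley, P.~W. Goldberg, A.~Hollender and R.~Savani. The complexity of computing KKT solutions of quadratic programs. In \emph{Proc. STOC}, 2024. arXiv:2311.13738.

\bibitem{GareyJohnson} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{KanzowLapucci} C.~Kanzow and M.~Lapucci. Inexact penalty decomposition methods for optimization problems with geometric constraints. \emph{Comput. Optim. Appl.} 85 (2023), 937--971.

\bibitem{LapucciScuppa} M.~Lapucci and D.~Scuppa. Fully convergent projection-based methods with momentum under nonconvex geometric constraints. arXiv:2607.22510, 2026.

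\bibitem{Lewis} A.~S. Lewis. Nonsmooth analysis of eigenvalues. \emph{Math. Program.} 84 (1999), 1--24.

\bibitem{LuZhang} Z.~Lu and Y.~Zhang. Sparse approximation via penalty decomposition methods. \emph{SIAM J. Optim.} 23 (2013), 2448--2478.

\bibitem{MOA} A.~W. Marshall, I.~Olkin and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.

\bibitem{MKBK} A.~Mousavi, M.~Kimiaei, S.~Babaie--Kafaki and V.~Kungurtsev. A safeguarded quasi-Newton penalty decomposition method for minimization over sparse symmetric sets. arXiv:2601.12383, 2026.

\bibitem{Natarajan} B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24 (1995), 227--234.

\bibitem{OlikierWaldspurger} G.~Olikier and I.~Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. \emph{SIAM J. Optim.} 35 (2025).

\bibitem{PanXiuFan} L.~Pan, N.~Xiu and J.~Fan. Optimality conditions for sparse nonlinear programming. \emph{Sci. China Math.} 60 (2017), 759--776.

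\bibitem{RousseeuwLeroy} P.~J. Rousseeuw and A.~M. Leroy. \emph{Robust Regression and Outlier Detection}. Wiley, 1987.

\bibitem{SY} A.~A. Sch\"affer and M.~Yannakakis. Simple local search problems that are hard to solve. \emph{SIAM J. Comput.} 20 (1991), 56--87.

\bibitem{Tam} M.~K. Tam. Regularity properties of non-negative sparsity sets. \emph{J. Math. Anal. Appl.} 447 (2017), 758--777.

\bibitem{TianSo} L.~Tian and A.~M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. In \emph{Proc. SODA}, 2025.

\bibitem{XCA} M.~Welling, F.~Agakov and C.~K.~I. Williams. Extreme components analysis. In \emph{Advances in Neural Information Processing Systems} 16, 2003.

\end{thebibliography}

\end{document}
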